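\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Lower Bound for Extended Multi-Version Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of Khabbazian's lower bound $\frac{v}{c+v-1}$ on the storage cost of the extended multi-version coding problem.
  The proof uses only the pigeonhole principle and induction.
  It covers all zero-error codes, including nonlinear codes that mix versions, provided that, as in Khabbazian's setting, the choice of version to decode depends only on what each server has been reached by and not on the message values.
  Without this proviso, the same induction gives the bound of Wang and Cadambe, with their error term, when a version has at least $v$ possible values.
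\end{abstract}

\section{Introduction}
  Multi-version coding was introduced by Wang and Cadambe~\cite{WangC14a,WangC14b}.
  A message has $v$ independent versions of equal size, which are sent to $n$ servers.
  Each server receives an arbitrary subset of the versions and stores a function of those it receives.
  A client then reads any $c\leq n$ servers that have a version in common.
  In the original problem~\cite{WangC14a}, their latest common version must be decodable.
  In the \emph{extended} problem~\cite{WangC14b}, a later version is also acceptable.
  The \emph{storage cost} is the ratio of the largest amount that a server ever stores to the size of one version.

  Khabbazian~\cite{Khabbazian15} proved a lower bound for each problem.
  His bound $\min(1,\frac{v}{c+1})$ for the original problem with $n>c$ is a single observation, which we do not try to shorten:
  if $v\leq c+1$ and server $i$ receives every version other than $i$, then servers $1,\ldots,c+1$ determine all the versions.
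  The harder result is his bound $\frac{v}{c+v-1}$ for the extended problem~\cite[Proposition~2]{Khabbazian15}, where we can no longer dictate which version is decoded.
  His proof selects the versions received by each server in two nested loops, bounds the number of iterations, and then totals the bits held about each version.
  This total treats information as additive over servers and versions, which need not hold when versions are encoded together.
  Wang and Cadambe~\cite[Sections~V and~VI]{WangC18} handled arbitrary codes and a more permissive decoder, at the price of an error term that vanishes for long messages.
  They use an algorithm to find a costly system state, and then analyze the entropies of auxiliary variables.
  Ali and Cadambe~\cite{AliC17} carried that argument over to correlated versions.

  Here we prove the bound $\frac{v}{c+v-1}$ from one fact:
  \emph{once the content of a server that has received every version is fixed, either that server or one of the versions can be deleted.}
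  Each deletion costs one stored symbol and lowers $c+v$ by one.
  Passing through the servers while discarding versions is an idea of~\cite{Khabbazian15,WangC18}, and describing all the versions by $c+v-1$ symbols is an idea of~\cite{WangC18}.
  Our contribution is to state the bound for an arbitrary set of message tuples.
  That statement is preserved by the classical operations of shortening and puncturing, so there is no state to construct, no algorithm to analyze, and no information to apportion among versions.

\section{Lower Bound}
  Write $[k]=\{1,\ldots,k\}$.
  The versions form a tuple $w=(w_1,\ldots,w_v)\in[M]^v$, where $M\geq 2$.
  Each server stores one of $q$ symbols, so the storage cost is $\frac{\log q}{\log M}$.
  As in~\cite{Khabbazian15}, the \emph{profile} $p_i\subseteq[v]$ of server $i$ is the set of versions it has received.
  Its symbol is an arbitrary function of $i$, $p_i$ and $(w_j)_{j\in p_i}$.

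  We use only servers $1,\ldots,c$, and let the others receive nothing.
  A \emph{state} is a list of profiles $(p_1,\ldots,p_c)$ with a common element.
  We say that the $c$ servers \emph{serve} a set $A\subseteq[M]^v$ if, in every state, there is a version $j\in p_1\cup\cdots\cup p_c$ such that, on $A$, the value $w_j$ is a function of the $c$ stored symbols.

  In any code for the extended problem, the $c$ servers serve $[M]^v$.
  Indeed, some version is decodable in every state.
  It must have been received, since otherwise we could change its value without changing any symbol.

\begin{proposition}\label{prop:main}
  If $c\geq 1$ servers serve $A\subseteq[M]^v$, then $|A|\leq q^{c+v-1}$.
  In particular, taking $A=[M]^v$, every code for the extended problem has storage cost
  \[
    \frac{\log q}{\log M}\geq\frac{v}{c+v-1}.
  \]
\end{proposition}
\begin{proof}
  We use induction on $c+v$.
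  If $v=0$, then $|A|\leq 1$, so let $v\geq 1$.
  Group the tuples of $A$ by the symbol that server $c$ stores when it receives all the versions, and let $A'$ be a largest group.
  Then $|A|\leq q|A'|$, and it suffices to show that $|A'|\leq q^{c+v-2}$.

  \emph{Case 1: on $A'$, some version is a function of the others.}
  Delete that version.
  This turns $A'$ into a set of $(v-1)$-tuples of the same size.
  The $c$ servers serve this set, as we see from the states in which no server receives the deleted version.
  The induction hypothesis applies.

  \emph{Case 2: on $A'$, no version is a function of the others.}
  Then $c\geq 2$, since for $c=1$ the symbol we fixed would make some version constant on $A'$.
  Take any state of servers $1,\ldots,c-1$, and add server $c$ with all the versions.
  Its symbol is constant on $A'$, so on $A'$ some $w_j$ is a function of the first $c-1$ symbols.
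  One of these $c-1$ servers has received version $j$, for otherwise $w_j$ would be a function of the other versions.
  Thus $c-1$ servers serve $A'$, and the induction hypothesis applies again.
\end{proof}

  The bound is known to be attained when $v$ divides $c-1$~\cite{Khabbazian15,WangC18}.
  To see this, let $k=\lceil c/v\rceil$, and let each server keep only its symbol of an $(n,k)$ MDS encoding of the newest version it has, over a sufficiently large field.
  Among $c$ servers with a common version, some $k$ have the same newest version.
  That version is decodable, and it is no older than any common version.
  The cost is $\frac1k$, which equals $\frac{v}{c+v-1}$ when $v$ divides $c-1$.

\section{Message-Dependent Decoding}
  The proof of Khabbazian's bound is now complete.
  This section shows that the method also covers the more permissive model of~\cite[Definition~1]{WangC18}.
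  There, each state has a decoder that maps the $c$ symbols to a value $w_j$, with $j$ no earlier than the latest common version.
  The index $j$ may vary with $w$, and it is not reported.
  The following bound was proved for that model in~\cite[Theorem~2]{WangC18}, where it is stated for $M\geq v$ and $n\geq c+v-1$:
  \begin{equation}\label{eq:WC}
    \frac{\log q}{\log M}\geq\frac{v}{c+v-1}-\frac{\log\left(v^v\binom{c+v-1}{v}\right)}{(c+v-1)\log M}.
  \end{equation}
  We obtain it by choosing between our two cases separately for each tuple.
  As in the usual proof of the Sauer--Shelah lemma, the counts then add up by Pascal's rule.

\begin{proposition}\label{prop:dependent}
  Let $M\geq\max(v,2)$ and $n\geq c$.
  Every code with message-dependent decoding satisfies
  \[
    \binom{M}{v}\leq\binom{c+v-1}{v}q^{c+v-1},
  \]
  and hence satisfies~\eqref{eq:WC}.
\end{proposition}
\begin{proof}
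  Say that $c$ servers \emph{weakly serve} $A\subseteq[M]^v$ if every state has a decoder whose output, for each $w\in A$, lies in $\{w_j: j\in p_1\cup\cdots\cup p_c\}$.
  We claim that if $c\geq1$ servers weakly serve $A$, and each tuple in $A$ has distinct entries, then
  \begin{equation}\label{eq:claim}
    |A|\leq F(c,v)\,q^{c+v-1},\qquad\text{where } F(c,v)=c(c+1)\cdots(c+v-1).
  \end{equation}
  Here $F(c,0)=1$, so the claim holds for $v=0$.
  For $v\geq1$, we use induction on $c+v$ and choose $A'$ as before.
  For $j\in[v]$, let $A_j$ consist of those $w\in A'$ that agree with no other tuple of $A'$ outside coordinate $j$.
  Let $A_0=A'\setminus(A_1\cup\cdots\cup A_v)$.

  For $j\in[v]$, deleting version $j$ is injective on $A_j$, and the $c$ servers weakly serve the image.
  Therefore $|A_j|\leq F(c,v-1)\,q^{c+v-2}$.

  Next, let $w\in A_0$, take any state with $p_c=[v]$, and let $w_j$ be the output of its decoder.
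  Since $w\notin A_j$, some $w'\in A'$ differs from $w$ exactly in coordinate $j$.
  If none of the first $c-1$ servers had received version $j$, then $w'$ would give the same $c$ symbols as $w$, and so the same output $w_j$.
  This is impossible: $w$ has distinct entries, so $w_j$ is not an entry of $w'$.
  Hence $j\in p_1\cup\cdots\cup p_{c-1}$.
  For $c=1$, this shows that $A_0$ is empty.
  For $c\geq2$, it shows that the first $c-1$ servers weakly serve $A_0$, with the fixed symbol of server $c$ built into the decoders.
  In both cases $|A_0|\leq F(c-1,v)\,q^{c+v-2}$.
  Now~\eqref{eq:claim} follows from $|A|\leq q|A'|$ and
  \[
    F(c-1,v)+vF(c,v-1)=F(c,v).
  \]

  In the given code, every output is the value of a received version.
  Otherwise, we could reset all the unreceived versions to a value different from the output, and the unchanged output would equal no version at all.
  So~\eqref{eq:claim} applies to the set of all $v!\binom{M}{v}$ tuples with distinct entries.
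  As $F(c,v)=v!\binom{c+v-1}{v}$, this is the stated inequality.
  Finally, $\binom{M}{v}\geq(M/v)^v$ gives~\eqref{eq:WC}.
\end{proof}

\section{Conclusion}
  Fixing one stored symbol makes either a server or a version redundant.
  This alone gives the bound $\frac{v}{c+v-1}$ of~\cite{Khabbazian15}, for arbitrary encoders and every message size, when the profiles determine which version is decoded.
  Applied to one tuple at a time, it gives the bound of~\cite{WangC18} for message-dependent decoding.
  We have not determined whether the error term is necessary in that model.

\end{document}
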